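# How Fast Is Compositional Reasoning Learned from Verifiable Rewards?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with verifiable rewards (RLVR) can teach a model to compose its skills from outcome feedback alone. Barzilai, Wolf and Basri proved this for chains of $S$ steps in which each correct step has task advantage $\alpha$ and initial probability at least $p_0$. For $\alpha\le1$ and $m=\min(\epsilon,p_0)$, they reach loss $\epsilon$ with $\tilde O(S^2/(\alpha m^2))$ iterations and $\tilde O(S^4/(\alpha^3m^4))$ verified rollouts. We determine both costs for the same algorithm under the same assumption. At unit step size, $O(\alpha^{-1}(1/p_0+S/\epsilon))$ iterations suffice. With a tuned step size, $\tilde O(\alpha^{-2}(1/p_0^2+S/\epsilon))$ verified rollouts suffice, and the advantage is then needed only at the base model. We prove matching lower bounds. In particular, no fixed step size and batch size improve the sample bound by more than logarithmic factors. Finally, we show that rescaling the update makes the number of verified rollouts logarithmic in $S$ and independent of $\epsilon$.

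## 1. Introduction

In RLVR, a model writes a chain of thought (CoT) and is told only whether the result passed a verifier. A flawed chain may pass, so the evidence about any single step is weak and noisy. How much training does it take to get every step right?

Barzilai et al. (2026), henceforth BWB, model a CoT as a sequence of $S$ task selections. Their Theorem 5.4 shows that RLVR recovers the correct composition if each correct selection raises the chance of acceptance by a factor $1+\alpha$ and each wrong selection lowers it. The resulting iteration count is quadratic in $S$, and the number of samples is quartic. They prove no matching lower bound.

We show that the true costs are governed by

$$
T_*:=\frac1a\Big(\frac1{p_0}+\frac S\epsilon\Big),\qquad N_*:=\frac1{a^2}\Big(\frac1{p_0^2}+\frac S\epsilon\Big),\qquad\text{where } a:=\frac{\alpha}{1+\alpha}.
$$

Thus the cost of a weak base model and the cost of a long chain add rather than multiply. In the table, $\lambda$ is the step size in logit units and $m=\min(\epsilon,p_0)$.

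| Result | Advantage required | $\lambda$ | Iterations | Verified rollouts |
|---|---|---|---|---|
| BWB | uniform | $m/(8S)$ | $\tilde O(S^2/(am^2))$ | $\tilde O(S^4/(a^3m^4))$ |
| Thm. 5.1(a) | uniform | $1$ | $O(T_*)$ | $\tilde O(SN_*/(ap_0))$ |
| Thm. 5.1(c) | also slightly below the base model | $1$ | $O(T_*)$ | $\tilde O(N_*)$ |
| Thm. 5.2 | at the base model only | $8aN_*$ | $1$ | $\tilde O(N_*)$ |
| Thm. 6.1 | holds at every policy | any | $\Omega(T_*/\lambda)$ if $\lambda\le aB$ | $\tilde\Omega(N_*)$ |

**Contributions.**

- In Theorem 5.1, we prove convergence at every step size, with a batch size $B$ that is essentially independent of $\epsilon$. When the correct tasks start out most likely, we also remove the condition on wrong tasks.
- In Theorem 5.2, we show that one update on $\tilde O(N_*)$ verified rollouts learns the whole composition.
- In Theorem 6.1, we prove the matching lower bounds. The sample lower bound covers every step size, batch size and number of iterations.
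- In Proposition 6.2, we show that a rescaled update needs only $O(\log S/(a^2p_0))$ verified rollouts, for a fixed number of tasks and fixed confidence.

Together, these results give the worst-case cost of recovering the correct CoT with this algorithm, up to logarithmic factors.

## 2. Related Work

**RLVR and compositional reasoning.** The closest work is BWB. We take from it the model, the task-advantage ratio, the reduction to logit dynamics, and the use of each step's error odds as a measure of progress. Mousavi-Hosseini and Erdogdu (2026) obtain nearly minimax rates for policy gradient in linear autoregressive models. Their verifier accepts a single response, so an accepted rollout never contains a wrong step, whereas such steps are the main difficulty here. Ran-Milo et al. (2026), Huang et al. (2026) and Rajaraman et al. (2026) study training data and curricula in other compositional models. Kim and Suzuki (2025) learn parities in one gradient step using intermediate supervision, which Theorem 5.2 does not use.

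**Softmax policy gradient.** For a single bandit with exact gradients, Mei et al. (2020) prove a $\Theta(1/t)$ rate. They also use the fact that an optimal action which is most likely remains so, an idea we borrow in Theorem 5.1(b). Wang et al. (2026) show that, with $J$ actions and an unfavorable initialization, convergence can take $\Omega(p_0^{-(J-1)})$ steps.

For stochastic gradients, Baudry et al. (2025) show that the step size must scale with the reward gap. Lattimore (2026a,b) proves regret bounds by controlling pairwise logit differences with martingales. We use this device too, in a setting where $S$ learners change one another's rewards and the advantage is known only on a restricted set of policies.

**Sampling noise.** Osband (2026) observes that the signal in one batch dominates the noise when $p^2B\gg1$, where $p$ is the probability of the correct action. Our $p_0^{-2}$ lower bound shows that spreading the samples over many updates cannot avoid this threshold. Premature commitment caused by noise is known as genetic drift in evolutionary computation (Doerr and Zheng, 2020).

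## 3. The Cost of Learning a Composition

A run with $T$ iterations and batch size $B$ uses $N=BT$ verified rollouts. The iteration count is meaningful only relative to the step size, since larger steps can be traded for larger batches. We therefore ask two questions: how many iterations are needed at a given step size, and how small can $N$ be over all choices?

As in BWB, batches contain only accepted rollouts. Producing one takes, on average, a number of attempts equal to the reciprocal of the current acceptance probability.

## 4. Setting and Preliminaries

**Model.** Let $\mathcal V$ be a finite vocabulary and let $\sigma_1,\dots,\sigma_J:\mathcal V^*\to\mathcal V$ be tasks, with $J\ge2$. From a prompt $\mathbf x_0\sim\mathcal D$, the model generates $\mathbf x_s=(\mathbf x_{s-1},y_s)$ for $s\in[S]$. The token $y_s$ is drawn from the softmax $\pi_\theta(\cdot\mid\mathbf x_{s-1})$ of the logit vector

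$$
\gamma\sum_{j=1}^J\langle\mathbf h_{s,j},\theta\rangle\,\mathbf e_{\sigma_j(\mathbf x_{s-1})},
$$

where $\gamma>0$ and the $\mathbf h_{s,j}$ are orthonormal. Write $\mathbb P_\theta$ for the law of the rollout and $A_{s,j}$ for the event $y_s=\sigma_j(\mathbf x_{s-1})$. A verifier returns $V(\mathbf x_S)\in\{0,1\}$. The target composition uses task $\tau(s)$ at step $s$.

**Assumption 4.1.** The target composition is accepted for almost every prompt.

**Assumption 4.2.** On every input, distinct tasks output distinct tokens.

Both assumptions come from BWB and are in force throughout.

**Training.** Iteration $t$ draws $B$ independent rollouts from $\mathbb P_{\theta^{(t)}}(\cdot\mid V=1)$, the batch distribution analyzed by BWB, and sets

$$
\theta^{(t+1)}=\theta^{(t)}+\frac\eta B\sum_{b=1}^B\sum_{s=1}^S\nabla\log\pi_{\theta^{(t)}}\big(y_s^{(b)}\mid\mathbf x_{s-1}^{(b)}\big).
$$

Put $z_{s,j}=\gamma\langle\mathbf h_{s,j},\theta\rangle$ and $\lambda=\eta\gamma^2$. The token of task $j$ has logit $z_{s,j}$, and the other $|\mathcal V|-J$ tokens have logit $z_{s,\bot}:=0$. Hence selections at different steps are independent, with probabilities $p_{s,j}:=\mathbb P_\theta(A_{s,j})$ that do not depend on the prefix. By orthonormality, the update is

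$$
z^{(t+1)}_{s,j}=z^{(t)}_{s,j}+\lambda\big(\hat q^{(t)}_{s,j}-p^{(t)}_{s,j}\big),\qquad j\in[J], \tag{1}
$$

where $\hat q_{s,j}$ is the frequency of $A_{s,j}$ in the batch.

**Objective.** The cross-entropy of the target CoT is $\mathcal L(\theta)=-\sum_s\log p_{s,\tau(s)}$. By Assumption 4.1,

$$
\mathbb P_\theta(V=1)\ge e^{-\mathcal L(\theta)}\ge1-\mathcal L(\theta).
$$

So $\mathcal L\le\epsilon$ gives both conclusions of the full version of BWB's theorem, stated in their appendix. We fix $\epsilon\in(0,1/2)$, $\delta\in(0,1)$ and $0<p_0\le\min_sp^{(0)}_{s,\tau(s)}$.

**Task advantage.** The task-advantage ratio is $\rho^\theta_{s,j}=\mathbb P_\theta(V=1\mid A_{s,j})/\mathbb P_\theta(V=1\mid A_{s,j}^c)$. We name separately the conditions on correct and wrong tasks:

$$
\textbf{(C)}\quad\rho^\theta_{s,\tau(s)}\ge1+\alpha\ \text{ for all }s,\qquad\qquad\textbf{(W)}\quad\rho^\theta_{s,j}<1\ \text{ for all }s\text{ and }j\ne\tau(s).
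$$

**Assumption 4.3 (uniform task advantage, BWB).** Conditions (C) and (W) hold on $\Theta_+:=\{\theta:p_{s,\tau(s)}\ge p^{(0)}_{s,\tau(s)}\text{ for all }s\}$.

Let $W_s=([J]\setminus\{\tau(s)\})\cup\{\bot\}$. For $j\in W_s$, the *logit gap* is $m_{s,j}=z_{s,\tau(s)}-z_{s,j}$. For $\xi>0$, define

$$
\Theta_\xi:=\{\theta:m_{s,j}\ge m^{(0)}_{s,j}-\xi\ \text{ for all }s\text{ and }j\in W_s\}.
$$

## 5. Main Results: Sharp Rates for RLVR

### 5.1 Convergence at Every Step Size

The argument of BWB makes each iteration improve every unfinished step with high probability, which requires large batches. We allow individual iterations to do harm and bound only the total harm.

**Theorem 5.1.** *Suppose that one of the following holds.*

- *(a) Assumption 4.3 holds, and $\xi:=ap_0/(8S)$.*
- *(b) Condition (C) holds on $\Theta_+$, $p^{(0)}_{s,\tau(s)}\ge p^{(0)}_{s,j}$ for all $s,j$, and $\xi:=a/(2S)$.*
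- *(c) Conditions (C) and (W) hold on $\Theta_1$, and $\xi:=1$.*

*Let $K=4+\log\frac S{\epsilon p_0}$ and $L=\log\frac{S(J+K)}\delta$. Take any $\lambda>0$ and any $B\ge48\lambda L/(a\xi p_0)$. With probability at least $1-\delta$,*

$$
\mathcal L(\theta^{(t)})\le\epsilon\quad\text{and}\quad\mathbb P_{\theta^{(t)}}(V=1)\ge1-\epsilon\qquad\text{for all }t\ge\frac{400\,T_*}\lambda+K.
$$

*The same holds if, for $t\ge T_0:=\frac{400}{a\lambda p_0}+2+\log\frac1{p_0}$, the batch size is only required to be at least $48\lambda L/(a\xi)$.*

The proof is in Appendix A. At $\lambda=1$, the theorem uses $O(T_*)$ iterations and $O(LN_*/\xi)$ samples. Case (a) has exactly the hypotheses of BWB and makes both the iteration count and the batch size linear in $S$, up to the factor $L$ in the batch size. Case (b) covers uniform base models without condition (W). Case (c) covers the problems with inductive structure in BWB's Proposition 6.2. In every case, a small enough step size permits $B=1$.

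### 5.2 Learning With the Fewest Samples

The factor $1/\xi$ pays for keeping the iterates near the set where the advantage is known. A single large update avoids it.

**Theorem 5.2.** *Suppose that (C) and (W) hold at $\theta^{(0)}$. Let $\lambda=8aN_*$ and $B\ge128N_*\log(SJ/\delta)$. With probability at least $1-\delta$, we have $\mathcal L(\theta^{(1)})\le\epsilon$ and $\mathbb P_{\theta^{(1)}}(V=1)\ge1-\epsilon$.*

For $S\ge2$, the required batch is no larger than the one BWB use in each iteration. The whole run therefore costs no more than their first iteration, even when rejected rollouts are counted.

## 6. What Limits the Speed of RLVR?

### 6.1 Matching Lower Bounds

Our lower bounds use the following *checked-steps problem*. Let $\mathcal V=[J]$, $\sigma_j\equiv j$ and $\tau\equiv1$. The prompt has $S$ independent tokens, each equal to $1$ with probability $a$ and to $2$ otherwise. Step $s$ is *checked* if the $s$-th prompt token is $1$. The verifier accepts when every checked step is correct.

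A chain with $k$ errors is accepted with probability $(1-a)^k=(1+\alpha)^{-k}$. Hence (C) and (W) hold at every policy.

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $\alpha\le1$, $p_0\le1/2$, $\epsilon\le1/8$, $S\ge1$ and $J\ge3$. Suppose that $\lambda>0$ and $B,T\ge1$ satisfy at least one of:*

1. *$\lambda\le aB$ and $T\le c\,T_*/\lambda$;*
2. *$\lambda\ge aB\log(8BT)$;*
3. *$BT\le c\,N_*/\log^4N_*$.*

*Then the checked-steps problem has a base model with $\min_sp^{(0)}_{s,\tau(s)}\ge p_0$ for which $\mathcal L(\theta^{(T)})>\epsilon$ with probability at least $1-e^{-cS}$.*

The proof is in Appendix B. The restriction $\lambda\le aB$ holds in BWB and in both of our upper bounds, and part 2 shows that it cannot be relaxed by more than a logarithmic factor. Part 1 matches Theorem 5.1 up to an absolute constant for every $\lambda\le1/a$. Part 3 matches Theorem 5.2, so the worst-case sample complexity of the algorithm is $\tilde\Theta(N_*)$.

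The two terms of $N_*$ have different causes. A step with error probability about $\epsilon/S$ has a small gradient, and part 2 prevents a large step size from compensating. The term $p_0^{-2}$ comes from competition between two wrong tasks: noise lets one of them take over before the rare correct task has gained enough probability.

In this problem, $\mathbb P_\theta(V=0)\ge a(1-e^{-\mathcal L(\theta)})$. So the failure in Theorem 6.1 implies a rejection probability above $a\epsilon/2$. For fixed $\alpha$, the rates in $S$, $p_0$ and $\epsilon$ are therefore also tight for verifier accuracy.

### 6.2 The Role of the Update Rule

The feedback contains more information than (1) extracts. The next update divides by the selection probability, as the natural policy gradient does (Kakade, 2001), and keeps the denominator away from zero, in the spirit of Neu (2015).

**Proposition 6.2.** *Suppose that (C) holds on $\Theta_+$. Draw one batch of size $B\ge18\log(SJ/\delta)/(a^2p_0)$ and set*

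$$
z^{(1)}_{s,j}=z^{(0)}_{s,j}+\frac3a\log\Big(\frac S{\epsilon p_0}\Big)\cdot\frac{\hat q_{s,j}}{\max(p^{(0)}_{s,j},p_0)}.
$$

*Then $\mathcal L(\theta^{(1)})\le\epsilon$ with probability at least $1-\delta$.*

The proof is in Appendix C. Thus both the term $S/\epsilon$ and the second power of $1/p_0$ in $N_*$ are due to the gradient update.

## 7. Discussion

Under a uniform task advantage, RLVR recovers the correct composition in $O(T_*)$ unit-size steps, and its best worst-case sample complexity is $\tilde\Theta(N_*)$. The quadratic dependence on chain length in the earlier bound comes from a step size that shrinks with $S$.

Several questions remain. Our lower bounds concern fixed $\lambda$ and $B$ with $\alpha\le1$, and their constants are not optimized. If only verifier accuracy is required, a factor $1/\alpha$ separates the upper and lower bounds on the $S/\epsilon$ term. We also do not know whether bounded steps can attain $\tilde O(N_*)$ samples under Assumption 4.3 alone.

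## Appendix A. Proofs for Section 5

### A.1 Additional Notation

We work with one step at a time and omit $s$. For $j\in[J]$, let $q_j=\mathbb P_\theta(A_j\mid V=1)$ and $d_j=q_j-p_j$, and set $d_\bot=0$. Write

$$
p=p_\tau,\quad q=q_\tau,\quad r=1-p,\quad R=r/p,\quad x=-\log R,\quad\Gamma=\min_{j\in W}(d_\tau-d_j).
$$

With $n_\bot=|\mathcal V|-J$ and $n_j=1$ otherwise,

$$
R=\sum_{j\in W}n_je^{-m_j}. \tag{2}
$$

Since $-\log p\le R$, it suffices to obtain $R\le\epsilon/S$ at every step. By (2), $p\ge e^{-\xi}p_0$ on $\Theta_\xi$.

### A.2 Additional Lemmas

We first convert the advantage into a drift of the logit gaps.

**Lemma A.1.** *If (C) holds at $\theta$, then $d_\tau\ge apr$, or equivalently $1-q\le r(1-ap)$. If (W) also holds, then $d_j\le0$ for $j\ne\tau$, and so $\Gamma\ge apr$.*

*Proof.* Bayes' rule gives $q_j/(1-q_j)=\rho_jp_j/(1-p_j)$, which proves the claim about wrong tasks. For the correct task it gives $1-q\le r/(1+\alpha p)\le r(1-ap)$. ∎

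The variance of the update vanishes with $r$ at the same rate as the drift. This is why the batch size need not grow as the error falls.

**Lemma A.2.** *Suppose that $\Gamma\ge\mu pr$ with $\mu\in(0,1]$, and let $0<\beta\le\mu p/8$. Let $m_j^+$ be the gap after one update. For every $j\in W$,*

$$
\mathbb E\exp\Big(-\frac{\beta B}\lambda(m_j^+-m_j)\Big)\le\exp\Big(-\frac{\beta B\mu pr}2\Big).
$$

*Proof.* By (1), $B(m_j^+-m_j)/\lambda$ is a sum of $B$ independent copies of a variable $X$ with mean $d_\tau-d_j\ge\mu pr$. Up to an additive constant, $X=\mathbf 1_{A_\tau}-\mathbf 1_{A_j}$, with the second indicator absent for $j=\bot$.

So $X$ lies in an interval of length $2$ and is constant on $A_\tau$. Since $d_\tau\ge\Gamma\ge0$, this gives $\operatorname{Var}X\le4(1-q)\le4r$. Using $e^u\le1+u+u^2$ for $|u|\le1$ on the centered variable,

$$
\mathbb Ee^{-\beta X}\le\exp(-\beta\mu pr+4\beta^2r)\le\exp(-\beta\mu pr/2).\qquad∎
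$$

**Lemma A.3.** *If (C) holds on $\Theta_+$, then $q_j/p_j\le(1-a)q/p$ on $\Theta_+$ for every wrong task $j$.*

*Proof.* The numbers $v_i=\mathbb P_\theta(V=1\mid A_i)$ do not depend on the logits of the current step. Add $M>0$ to both $z_\tau$ and $z_j$. The parameter stays in $\Theta_+$, and $\mathbb P(V=1\mid A_\tau^c)\to v_j$ as $M\to\infty$. Hence (C) gives $v_j\le(1-a)v_\tau$. Finally, $q_i/p_i=v_i/\mathbb P_\theta(V=1)$. ∎

The iterates may leave $\Theta_+$. The next lemma shows that half of the drift survives nearby.

**Lemma A.4.** *In each case of Theorem 5.1, $\Gamma\ge apr/2$ at every step and every $\theta\in\Theta_\xi$.*

*Proof.* Case (c) follows from Lemma A.1.

For the other cases, obtain $\theta'$ from $\theta$ by raising every correct logit by $\xi$, and mark its quantities with primes. Then $\theta'\in\Theta_+$ by (2). Also $p'\ge p$, and $p_j'\le p_j$ for wrong $j$. The likelihood ratio $d\mathbb P_\theta/d\mathbb P_{\theta'}$ is a constant times $e^{\xi k}$, where $k\in[0,S]$ counts the wrong steps. Therefore, for events $E$ and $F$ with $\mathbb P_\theta(F)>0$,

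$$
\frac{\mathbb P_\theta(E)}{\mathbb P_\theta(F)}\le e^{S\xi}\,\frac{\mathbb P_{\theta'}(E)}{\mathbb P_{\theta'}(F)}. \tag{3}
$$

*Case (a).* Put $u=e^{S\xi}-1\le ap_0/7$. Since $p\ge7p_0/8$, we have $u\le ap/4$. By (3) and Lemma A.1 at $\theta'$, every wrong task has $q_j\le(1+u)q_j'\le(1+u)p_j$. So $d_j\le ur$. Similarly,

$$
1-q\le(1+u)r'(1-ap')\le r(1-ap+u),
$$

so $d_\tau\ge r(ap-u)$. Thus $\Gamma\ge r(ap-2u)\ge apr/2$.

*Case (b).* Put $\mu=a/2$, so that $e^{S\xi}(1-a)\le1-\mu$. Combining (3) with (C) and Lemma A.3 at $\theta'$ gives

$$
\frac{1-q}q\le(1-\mu)\frac rp,\qquad\frac{q_j}q\le(1-\mu)\frac{p_j}p\quad(j\ne\tau).
$$

The first inequality is (C) with $\mu$ in place of $a$, so $d_\tau\ge\mu pr$. This handles every $j$ with $d_j\le0$. If $d_j>0$, we use $p_j\le e^\xi p\le p/(1-\mu)$ to get

$$
d_j\le p_j\Big((1-\mu)\frac qp-1\Big)\le q-\frac p{1-\mu}\le d_\tau-\mu p.\qquad∎
$$

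### A.3 Proof of Theorem 5.1

We show that the log-odds $x$ of each step pass successive integer levels and never fall more than $1$ below a level they have reached.

Let $\kappa=L/\xi\ge1$, and let $B_t$ be the batch size at time $t$. Call $t$ *safe* if $\theta^{(t)}\in\Theta_\xi$ and $\kappa\lambda/B_t\le ap^{(t)}/16$ at every step. Let $\nu$ be the first unsafe time.

**One-step bounds.** At a safe time, Lemma A.4 lets us apply Lemma A.2 with $\mu=a/2$ and $\beta=\kappa\lambda/B_t$. Conditionally on the past,

$$
\mathbb E_t\,e^{-\kappa(m_j^{(t+1)}-m_j^{(t)})}\le e^{-\kappa a\lambda p^{(t)}r^{(t)}/4}\le1. \tag{4}
$$

By (2), $e^{-(x^{(t+1)}-x^{(t)})}$ is a convex combination of the variables $e^{-(m_j^{(t+1)}-m_j^{(t)})}$, with weights known at time $t$. Since $\kappa\ge1$, Jensen's inequality gives

$$
\mathbb E_t\,e^{-\kappa(x^{(t+1)}-x^{(t)})}\le e^{-\kappa a\lambda p^{(t)}r^{(t)}/4}. \tag{5}
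$$

**The good event.** Let $k_0=\lfloor\log p_0\rfloor$ and $k_1=\lceil\log(S/\epsilon)\rceil+1$. There are at most $K$ integers $k\in[k_0,k_1]$. For each step, let $\zeta_k$ be the first time that $x\ge k$, so $\zeta_{k_0}=0$. By (4) and (5), the processes

$$
e^{-\kappa(m_j^{(t\wedge\nu)}-m_j^{(0)})}\qquad\text{and}\qquad\exp\Big(-\kappa\sum_{\zeta_k\le i<t\wedge\nu}\big(x^{(i+1)}-x^{(i)}-\tfrac{a\lambda}4p^{(i)}r^{(i)}\big)\Big)
$$

are nonnegative supermartingales starting at $1$. By Ville's maximal inequality, each one ever reaches $e^L$ with probability at most $e^{-L}$. There are at most $S(J+K)$ of them. So with probability at least $1-\delta$, for all steps and levels,

$$
\theta^{(t)}\in\Theta_\xi\quad(t\le\nu),\qquad\quad x^{(t)}\ge k-1+\frac{a\lambda}4\sum_{i=\zeta_k}^{t-1}p^{(i)}r^{(i)}\quad(\zeta_k\le t\le\nu). \tag{6}
$$

We work on this event from now on.

**Time per level.** If $\zeta_k\le i<\zeta_{k+1}$ and $i\le\nu$, then $|x^{(i)}-k|\le1$. Hence $p^{(i)}r^{(i)}\ge e^{-|x^{(i)}|}/4\ge e^{-|k|}/(4e)$. Put $\Delta_k=\lceil87e^{|k|}/(a\lambda)\rceil$. Since $87>32e$, (6) forces $\zeta_{k+1}\le\zeta_k+\Delta_k$ whenever $\zeta_k+\Delta_k\le\nu$.

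Let $t_k=\sum_{i=k_0}^{k-1}\Delta_i$. By induction, $t_k\le\nu$ implies $\zeta_k\le t_k$. We have $e^{|k_0|}\le e/p_0$, $e^{k_1-1}\le eS/\epsilon$ and $87e/(1-1/e)<400$. Summing the geometric series gives

$$
t_1\le T_0,\qquad t_{k_1}\le400\,T_*/\lambda+K.
$$

**All times are safe.** Suppose that $\nu<\infty$. By (6), $\theta^{(\nu)}\in\Theta_\xi$, so $p^{(\nu)}\ge p_0/3$.

- If $\nu<T_0$, then $\kappa\lambda/B_\nu\le ap_0/48\le ap^{(\nu)}/16$.
- If $\nu\ge T_0$, then $\zeta_1\le\nu$, and (6) gives $p^{(\nu)}\ge1/2$. So $\kappa\lambda/B_\nu\le a/48\le ap^{(\nu)}/16$.

In both cases $\nu$ is safe, a contradiction. Thus $\nu=\infty$. For all $t\ge t_{k_1}$, (6) now gives $x^{(t)}\ge k_1-1\ge\log(S/\epsilon)$ at every step. ∎

### A.4 Proof of Theorem 5.2

Here let $L=\log(SJ/\delta)$ and $\epsilon'=\epsilon/S$, and let $p,r,R$ denote initial values. Apply Lemmas A.1 and A.2 with $\mu=a$ and $\beta=ap/8$. Markov's inequality, a union bound over the $SJ$ gaps, and (2) show that with probability at least $1-\delta$, every step satisfies

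$$
x^{(1)}-x^{(0)}\ge\min_{j\in W}\big(m_j^{(1)}-m_j^{(0)}\big)\ge\lambda\Big(\frac{apr}2-\frac{8L}{apB}\Big). \tag{7}
$$

Suppose first that $r\ge\epsilon'/4$. Then

$$
\frac1{p^2r}=\frac1{p^2}+\frac1p+\frac1r\le4a^2N_*,
$$

so $8L/(apB)\le apr/4$. By (7),

$$
x^{(1)}-x^{(0)}\ge2a^2N_*pr\ge\frac{2r}p+\frac{pr}{\epsilon'}\ge2\log\frac1p+\log\frac{pr}{\epsilon'}=\log\frac R{\epsilon'}.
$$

Hence $R^{(1)}\le\epsilon'$.

Suppose instead that $r<\epsilon'/4$. Then $p\ge7/8$ and $R\le2\epsilon'/7$. Since $\lambda/B\le a/(16L)$, (7) gives $x^{(1)}-x^{(0)}\ge-4/7$. So $R^{(1)}\le e^{4/7}\cdot2\epsilon'/7<\epsilon'$. ∎

## Appendix B. Proof of Theorem 6.1

### B.1 Additional Notation

Put $h=\lambda/B$, $N=BT$ and $\ell=\log(8N)>2$, and note that $a\le1/2$. In the checked-steps problem, the selections remain independent given $V=1$, with

$$
q_1=\frac p{1-ar},\qquad q_j=\frac{(1-a)p_j}{1-ar}\quad(j\ne1).
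$$

The $S$ steps therefore evolve independently. Moreover,

$$
p_j/2\le q_j\le2p_j,\qquad\sum_{j\ne1}|d_j|=d_1\le2apr,\qquad q(1-q)\le2pr. \tag{8}
$$

We always initialize all steps alike. A step *fails* if $p^{(T)}\le1/2$. If each step fails with probability at least $c'$, then $\mathcal L(\theta^{(T)})\ge\log2>\epsilon$ with probability at least $1-e^{-c'S}$.

Our constructions use two or three tasks. To reach a given $J\ge3$, move a small probability $\omega$ from a wrong task to the extra tasks. There are finitely many sequences of batches. As $\omega\to0$, each sequence that avoids the extra tasks has probability and final loss converging to their original values. So the bounds persist for small $\omega$, with a slightly smaller $c$.

With two tasks, (1) reads

$$
x^{(t+1)}=x^{(t)}+2\lambda\big(\hat q_1^{(t)}-p^{(t)}\big). \tag{9}
$$

### B.2 Additional Lemmas

A wrong task that becomes dominant enough tends to remain so.

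**Lemma B.1.** *Suppose that at a stopping time at most $T$, a wrong task $j$ has $1-p_j\le2e^{-\ell}$. Then the step fails with conditional probability at least $1/2$.*

*Proof.* A batch that selects only $j$ increases $p_j$. As long as all batches do so, (8) shows that each sample differs from $j$ with probability at most $4e^{-\ell}=1/(2N)$. A union bound over at most $N$ samples completes the proof. ∎

**Lemma B.2.** *Let $Y_0=0$ and $Y_{t+1}-Y_t=h\sum_{b=1}^B(U_{t,b}-\mathbb E_tU_{t,b})$. Assume that, given the past, the $U_{t,b}$ are i.i.d. and lie in an interval of length $2$. Let $v_t$ be the conditional variance of this increment. If $\zeta\le T$ is a stopping time and $|Y_t|\le M$ for $t<\zeta$, then*

$$
\Sigma:=\mathbb E\sum_{t<\zeta}v_t\le4M^2+28h^2B.
$$

*Proof.* We have $v_t\le h^2B$. The conditional fourth moment of the increment is thus at most $3v_t^2+4h^2v_t\le7h^2Bv_t$. Bounding the largest fourth power by the sum and applying Jensen's inequality,

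$$
\mathbb E\max_{t<\zeta}(Y_{t+1}-Y_t)^2\le\sqrt{7h^2B\Sigma}.
$$

By optional stopping,

$$
\Sigma=\mathbb EY_\zeta^2\le2M^2+2\sqrt{7h^2B\Sigma}\le2M^2+\Sigma/2+14h^2B.\qquad∎
$$

The next three lemmas treat insufficient training, excessive step size, and competition between wrong tasks.

**Lemma B.3.** *If $\lambda T\max(a,h)\le10^{-4}\max(1/p_0,S/\epsilon)$, then some two-task base model with $p^{(0)}\ge p_0$ has $\mathcal L(\theta^{(T)})>\epsilon$ with probability at least $1-e^{-S/11}$.*

*Proof.* Take $p^{(0)}=p_0$ if $1/p_0\ge S/\epsilon$, and take $R^{(0)}=8\epsilon/S\le1$ otherwise. In both cases $\lambda T\max(a,h)p^{(0)}r^{(0)}\le10^{-3}$.

Stop when $|x-x^{(0)}|\ge1$. Before that time, $pr\le ep^{(0)}r^{(0)}$. By (8) and (9), each increment of $x$ has conditional mean in $[0,4a\lambda pr]$ and conditional variance at most $8h\lambda pr$. So the total drift is at most $0.011$, and the martingale part has variance at most $0.022$. By Chebyshev's inequality, the process stops by time $T$ with probability less than $0.03$.

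By Hoeffding's inequality, with probability at least $1-e^{-2(0.22)^2S}\ge1-e^{-S/11}$, at least $3S/4$ steps have $R^{(T)}>R^{(0)}/e$. For the first initialization this gives $\mathcal L>\log(1+1/e)>\epsilon$. For the second it gives

$$
\mathcal L>\frac{3S}4\log\Big(1+\frac{8\epsilon}{eS}\Big)\ge\frac{3\epsilon}e>\epsilon.\qquad∎
$$

**Lemma B.4.** *If $h\ge a\ell$, then for some two-task initialization with $p^{(0)}\ge1/2$, a step fails with probability at least a positive absolute constant.*

*Proof.* **Case $B\ge4/a^2$.** We use the inequality of Slud (1977): if $Z\sim\mathrm{Bin}(n,u)$ with $u\le1/4$, and $k\in[nu,n]$ is an integer, then

$$
\mathbb P(Z\ge k)\ge1-\Phi\Big(\frac{k-nu}{\sqrt{nu(1-u)}}\Big),
$$

where $\Phi$ is the standard normal distribution function.

Take $r^{(0)}=1/(a^2B)\le1/4$. The number $Z$ of wrong selections in the first batch is $\mathrm{Bin}(B,u)$ with $(1-a)r^{(0)}\le u\le r^{(0)}$. Let $k=\lceil a^{-2}+a^{-1}\rceil\le B$. Then $0\le k-Bu\le3/a$ and $Bu(1-u)\ge3/(8a^2)$, so $\mathbb P(Z\ge k)\ge1-\Phi(5)$. On this event,

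$$
x^{(1)}=x^{(0)}-2h(Z-a^{-2})\le\ell-2h/a\le-\ell,
$$

and Lemma B.1 applies.

**Case $B<4/a^2$.** Take $p^{(0)}=1/2$. Let $\zeta$ be the first time that $|x|>\ell$, capped at $T$. Let $\mathbb P$ be the law of the run up to $\zeta$. Let $\mathbb Q$ be its law when samples select task $1$ with probability $p$ instead of $q$.

Under $\mathbb Q$, the process $x$ is a martingale whose law is invariant under $x\mapsto-x$, and $v_t=4h^2Bp^{(t)}r^{(t)}$. So the event $E=\{x^{(\zeta)}\le0\}$ has $\mathbb Q(E)\ge1/2$. The divergence contributed by one sample is

$$
\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}=\frac{a^2pr}{1-a}\le2a^2pr.
$$

The chain rule and Lemma B.2, applied under $\mathbb Q$, give

$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\frac{a^2\Sigma}{2h^2}\le\frac{2a^2\ell^2}{h^2}+14a^2B\le58.
$$

By data processing, $58\ge\frac12\log(1/\mathbb P(E))-\log2$. Hence $\mathbb P(E)$ is at least a positive absolute constant. On $E$, either $\zeta=T$ and the step has failed, or $x^{(\zeta)}<-\ell$ and Lemma B.1 applies. ∎

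**Lemma B.5.** *Suppose that $h\le a\ell$, $p_0\le10^{-6}$ and $ap_0\ell^2\sqrt N\le10^{-4}$. Then a three-task step initialized at $(p_0,\frac{1-p_0}2,\frac{1-p_0}2)$ fails with probability at least $1/16$.*

*Proof.* Let $D_t=z_1^{(t)}-z_1^{(0)}$ and $u_t=z_2^{(t)}-z_3^{(t)}$. The update (1) preserves $z_1+z_2+z_3$, so

$$
p^{(t)}=\frac{2p_0}{1-p_0}\,e^{3D_t/2}\sqrt{p_2^{(t)}p_3^{(t)}}.
$$

In particular,

$$
p^{(t)}\le10p_0\sqrt{p_2^{(t)}p_3^{(t)}}\qquad\text{whenever }D_t\le1. \tag{10}
$$

**Case $h\sqrt B\ge7\ell$.** The variable $u_1/h$ is a sum of $B$ independent symmetric variables in $\{-1,0,1\}$, each nonzero with probability $1-q_1\ge0.8$. Hence $\mathbb Eu_1^2\ge0.8h^2B$ and $\mathbb Eu_1^4\le3(\mathbb Eu_1^2)^2$. By the Paley–Zygmund inequality, $|u_1|\ge0.44h\sqrt B$ with probability at least $3/16$.

By (8),

$$
\mathbb E|D_1|\le h\sqrt B\big(2ap_0\sqrt B+\sqrt{2p_0}\big)\le h\sqrt B/400.
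$$

So $|D_1|\le0.04h\sqrt B$ except with probability at most $1/16$. Both bounds hold together with probability at least $1/8$.

On that event, suppose by symmetry that $u_1>0$. Then $z_2^{(1)}-z_3^{(1)}\ge\ell$ and

$$
z_2^{(1)}-z_1^{(1)}\ge u_1/2-3D_1/2\ge0.16h\sqrt B\ge\ell.
$$

Thus $1-p_2^{(1)}\le2e^{-\ell}$, and Lemma B.1 gives the claim.

**Case $h\sqrt B<7\ell$.** Let $G_t=\lambda\sum_{i<t}d_1^{(i)}$ be the accumulated drift of $D$. Let $\zeta$ be the first time that $D_t>1$, $G_t>1/2$ or $|u_t|>2\ell$, capped at $T$.

Let $Y$ be the martingale part of $u$. By (8), $|Y_t|\le|u_t|+G_t\le3\ell$ for $t<\zeta$. Lemma B.2 gives

$$
\Sigma\le(36+28\cdot49)\ell^2\le(38\ell)^2.
$$

The conditional variance of an increment of $Y$ is

$$
v_t=h^2B\big(q_2+q_3-(q_2-q_3)^2\big)\ge4h^2Bq_2q_3\ge h^2Bp_2p_3.
$$

By (10), $\lambda p^{(t)}\le10p_0\sqrt{Bv_t}$ for $t<\zeta$. The Cauchy–Schwarz inequality now gives

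$$
H:=\mathbb E\sum_{t<\zeta}\lambda p^{(t)}\le10p_0\sqrt{N\Sigma}\le380\,p_0\ell\sqrt N.
$$

By (8), $\mathbb EG_\zeta\le2aH$ and $\mathbb E(D_\zeta-G_\zeta)^2\le2hH$. Therefore

$$
\mathbb P\big(G_\zeta>\tfrac12\big)+\mathbb P\big(D_\zeta-G_\zeta>\tfrac12\big)\le4aH+8hH\le4560\,ap_0\ell^2\sqrt N<\tfrac12.
$$

So with probability at least $1/2$, we have $G_\zeta\le1/2$ and $D_\zeta\le1$. One of two things then happens.

- If $\zeta=T$, then (10) gives $p^{(T)}\le5p_0$, and the step fails.
- Otherwise $|u_\zeta|>2\ell$. One wrong task then has probability at most $e^{-2\ell}$, and (10) gives $p^{(\zeta)}\le e^{-\ell}$. Lemma B.1 applies to the other wrong task.

In this case the step fails with probability at least $1/4$. ∎

### B.3 Completing the Proof

Part 1 follows from Lemma B.3, and part 2 from Lemma B.4.

For part 3, take $c\le1$. Since $N_*\ge48$ and $N\le N_*$, we have $\ell\le2\log N_*$, and hence $N\ell^4\le16cN_*$. By part 2, we may assume that $h<a\ell$.

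If $p_0^{-2}\le10^{12}S/\epsilon$, then

$$
\lambda T\max(a,h)\le a^2\ell^2N\le16c\,(10^{12}+1)\,S/\epsilon,
$$

and Lemma B.3 applies for small enough $c$.

Otherwise, $p_0<10^{-6}$ and $N_*\le2/(ap_0)^2$. Then $ap_0\ell^2\sqrt N\le\sqrt{32c}$, and Lemma B.5 applies for small enough $c$. ∎

## Appendix C. Proof of Proposition 6.2

Fix a step, and evaluate all probabilities at $\theta^{(0)}$. Let $g=q/p$, which is at least $1$ by Lemma A.1, and put $M_j=Bg\max(p_j,p_0)\ge Bp_0$. The count $B\hat q_\tau$ is binomial with mean $M_\tau$. By Lemma A.3, the count of each wrong task $j$ is binomial with mean at most $(1-a)M_j$.

By the Chernoff and Bernstein inequalities, each of the bounds

$$
B\hat q_\tau\ge(1-a/3)M_\tau,\qquad B\hat q_j\le(1-2a/3)M_j\quad(j\ne\tau)
$$

fails with probability at most $e^{-a^2Bp_0/18}\le\delta/(SJ)$. So with probability at least $1-\delta$, they hold at all steps.

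On this event, the score $\hat q_j/\max(p_j,p_0)$ of the correct task exceeds both zero and every other score by at least $a/3$. Every logit gap therefore grows by at least $\log(S/(\epsilon p_0))$. Since $R^{(0)}\le1/p_0$, (2) gives $R^{(1)}\le\epsilon/S$ at every step. ∎
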